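# A Short Proof of the Bounds for Fractionally Subadditive Maximization under an Incremental Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to order a set of weighted elements so that, for every capacity, the longest prefix that fits is nearly as valuable as the best set that fits. For monotone, fractionally subadditive objectives with singleton values in $[1,M]$, Disser, Klimm, Lutz, and Weckbecker proved that the optimal competitive ratio lies between $\max\{\varphi+1,M\}$ and $\max\{3.293\sqrt M,2M\}$, where $\varphi$ is the golden ratio. We give short, elementary proofs of both bounds. Our proof of the upper bound needs only ordinary subadditivity and yields the smaller ratio $\max\{1+\sqrt{4M+1},M\}$, which is optimal for all $M\ge 6$.

## 1 Introduction

A project that is financed gradually should be useful at every stage of its construction. Since earlier purchases cannot be undone, the intermediate stages cannot in general all be optimal for their budgets. Incremental maximization asks how close to optimal they can be kept.

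Formally, an instance consists of a finite nonempty set $E$, weights $w\colon E\to\mathbb R_{\ge0}$, and an objective $f\colon 2^E\to\mathbb R_{\ge0}$. With $w(S):=\sum_{e\in S}w(e)$, the optimum for capacity $C\ge0$ is

$$f^*(C):=\max\{f(S)\mid S\subseteq E,\ w(S)\le C\}.$$

An *incremental solution* is an ordering $\pi$ of $E$. We write $\pi(C)$ for the set of elements in its longest prefix of weight at most $C$. For $\rho\ge1$, the solution is *$\rho$-competitive* if $f^*(C)\le\rho f(\pi(C))$ for all $C\ge0$.

No bounded ratio is possible if single elements can differ arbitrarily in value, or if elements can be worth arbitrarily more together than apart. Following Disser, Klimm, Lutz, and Weckbecker [4], we therefore consider objectives with the following properties.

- **(MO)** *Monotonicity:* $f(A)\le f(B)$ whenever $A\subseteq B$.
- **(MB)** *$M$-boundedness:* $1\le f(\{e\})\le M$ for all $e\in E$.
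- **(FS)** *Fractional subadditivity:* $f(A)\le\sum_j\alpha_jf(B_j)$ whenever the sets $B_j\subseteq E$ and coefficients $\alpha_j\ge0$ satisfy $\sum_{j:\,e\in B_j}\alpha_j\ge1$ for all $e\in A$.

Taking all coefficients equal to $0$, or all equal to $1$, shows that (FS) implies the following weaker property.

- **(SA)** *Subadditivity:* $f(\emptyset)=0$, and $f(A\cup B)\le f(A)+f(B)$ for all $A,B\subseteq E$.

**Example.** An additive function with nonnegative values satisfies (MO) and (FS), and both properties are preserved under pointwise maxima. All objectives that we construct are maxima of such functions.

### 1.1 Our results

For $M\ge1$, let $\rho^*(M)$ be the infimum of all $\rho$ such that every instance satisfying (MO), (MB), and (FS) has a $\rho$-competitive solution. Let $\varphi=(1+\sqrt5)/2$. We give a new proof of the main theorem of [4].

**Theorem 1** (Disser, Klimm, Lutz, and Weckbecker). *For every $M\ge1$,*

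$$\max\{\varphi+1,\,M\}\ \le\ \rho^*(M)\ \le\ \max\{3.293\sqrt M,\,2M\}.$$

We prove the upper bound in a stronger form.

**Theorem 2.** *Every instance satisfying (MO), (MB), and (SA) has a $\rho$-competitive solution for $\rho=\max\{1+\sqrt{4M+1},\,M\}$.*

This implies the upper bound of Theorem 1, because $1+\sqrt{4M+1}\le(1+\sqrt5)\sqrt M<3.237\sqrt M$. For $M\ge6$ we have $1+\sqrt{4M+1}\le M$, so the upper and lower bounds meet.

**Corollary 3.** *For every $M\ge6$, we have $\rho^*(M)=M$.*

Our algorithm concatenates lightest sets of value greater than $0,\rho,\rho^2,\dots$. Its analysis rests on one observation: a set that is lighter than the completed phases has small value. This bounds both the optimum and the value of the part of the current phase that is still missing. For the lower bound $\varphi+1$, we count elements to show that a solution that falls behind once must fall behind again.

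Section 2 proves Theorem 2, and Section 3 proves the lower bounds of Theorem 1. Neither uses an external result. Section 4 records a consequence for potential-based flows.

### 1.2 Related Work

The upper bound of Theorem 1 first appeared in Disser, Klimm, and Weckbecker [6], together with a lower bound of $\max\{2.449,M\}$. The lower bound $\varphi+1$ was added in [4], which contains the simplest previous proof of the full theorem that we know of.

The algorithm of [4] scales capacities and values at the same time, with parameters derived from a root of a polynomial of degree seven. It orders the elements within a phase using an optimal solution of a dual linear program. The analysis treats the first, second, third, and later phases separately, and subdivides them into ranges of capacities. We keep two ingredients from that proof: values grow by a factor $\rho$ per phase, and an element that does not fit costs at most $M$. We need no capacity scaling, no linear program, and no estimates of value per unit weight.

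Both lower-bound instances below are taken from [4], as is the idea that the weights of the second instance force a competitive solution to use its small classes. There, the instance is analyzed by bringing solutions into a normal form, characterizing the competitive normal forms, proving an identity for rounded quantities by induction, and estimating the resulting sequences asymptotically. We replace these four steps by one count that applies to any ordering.

Assembling a solution from optima for geometrically growing targets is the classical doubling method, surveyed by Chrobak and Kenyon-Mathieu [3]. For unit weights, Bernstein et al. [1] used it to obtain the ratio $\varphi+1$ for accountable objectives, and Disser et al. [5] proved a lower bound of $2.246$ for that class. Also for unit weights, Disser and Weckbecker [7] obtained $2+\sqrt2$ for monotone subadditive objectives, and Bienkowski et al. [2] obtained $1.373$ for monotone submodular ones. As in these works, we are concerned with the existence of good orderings and not with the time needed to find them.

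## 2 Upper bound

Fix an instance satisfying (MO), (MB), and (SA), and fix any $\rho\ge\max\{1+\sqrt{4M+1},M\}$. Then

$$\rho\ge M,\qquad \rho>3.2,\qquad \rho^2\ge2\rho+4M. \tag{1}$$

Define thresholds $t_0:=0$ and $t_i:=\rho^i$ for $i\ge1$, and let $N$ be the largest index with $f(E)>t_N$. For $i\in\{0,\dots,N\}$, let $X_i$ be a set of minimum weight among all sets of value greater than $t_i$. Since $f(\emptyset)=0$ and singletons have positive value, we can take $X_0=\{e_0\}$ for a lightest element $e_0$.

**The algorithm.** In phase $i=0,\dots,N$, add the elements of $X_i$ that have not been added yet, in order of nonincreasing singleton value. Then add the remaining elements in any order.

Let $\pi$ be the resulting ordering. For $i\in\{0,\dots,N+1\}$, the set $P_i:=X_0\cup\dots\cup X_{i-1}$ is a prefix of $\pi$, with $P_0=\emptyset$. We have $f(P_1)\ge1$, and $f(P_i)\ge f(X_{i-1})>\rho^{i-1}$ for $i\ge2$. Hence

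$$t_i\le\rho f(P_i)\qquad\text{for all } i\in\{0,\dots,N+1\}. \tag{2}$$

We measure the loss caused by the phases before phase $i$ by a number $s_i$, where

$$s_0:=0,\qquad s_{i+1}:=s_i+t_i+M.$$

**Lemma 4.** *Let $i\in\{0,\dots,N+1\}$. Every set $S\subseteq E$ with $w(S)<w(P_i)$ satisfies $f(S)\le s_i-M$.*

*Proof.* We use induction on $i$. For $i=0$ there is no such set. Suppose that the statement holds for some $i\le N$, and let $w(S)<w(P_{i+1})$. We must show that $f(S)\le t_i+s_i$, so we may assume $f(S)>t_i$.

Let $A\subseteq S$ be inclusion-minimal with $f(A)>t_i$. Then $A$ is nonempty, and removing any of its elements leaves value at most $t_i$. Thus $f(A)\le t_i+M$ by (SA) and (MB). The choice of $X_i$ gives $w(A)\ge w(X_i)$, so

$$w(S\setminus A)<w(P_{i+1})-w(X_i)\le w(P_i).$$

By (SA) and the induction hypothesis,

$$f(S)\le f(A)+f(S\setminus A)\le(t_i+M)+(s_i-M)=t_i+s_i. \qquad\square$$

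From phase 2 on, the loss is at most half the current threshold.

**Lemma 5.** *For all $i\ge2$, we have $s_i\le t_i/2$.*

*Proof.* By (1), $s_2=\rho+2M\le\rho^2/2$. If the statement holds for some $i\ge2$, then (1) gives

$$\frac{s_{i+1}}{t_i}\le\frac32+\frac{M}{\rho^2}\le\frac74-\frac1{2\rho}\le\frac\rho2,$$

where the last step uses $\rho+1/\rho\ge7/2$ for $\rho\ge3.2$. $\square$

*Proof of Theorem 2.* Fix $C\ge0$, and let $i\in\{0,\dots,N+1\}$ be the largest index with $w(P_i)\le C$. Then $P_i\subseteq\pi(C)$. If $f^*(C)\le t_i$, we are done by (2) and (MO).

Assume therefore that $f^*(C)>t_i$. Then $i\le N$, and the choices of $X_i$ and $i$ give

$$w(X_i)\le C<w(P_{i+1}). \tag{3}$$

Since $P_{i+1}=P_i\cup X_i$, it follows that $P_i\not\subseteq X_i$. In particular, $i\ge1$. By (3), Lemma 4 with index $i+1$ applies to every set of weight at most $C$, so

$$f^*(C)\le t_i+s_i. \tag{4}$$

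Also by (3), the prefix $P_{i+1}$ consists of $\pi(C)$, followed by the first element $e$ that does not fit, followed by a possibly empty set $R$. From $w(\pi(C)\cup\{e\})>C\ge w(X_i)$ we get

$$w(R)<w(P_{i+1})-w(X_i)\le w(P_i).$$

Lemma 4 now gives $f(R)\le s_i-M$, and therefore

$$t_i<f(P_{i+1})\le f(\pi(C))+f(\{e\})+f(R)\le f(\pi(C))+s_i. \tag{5}$$

**Case 1: $s_i\le t_i/2$.** By (4) and (5), we have $f^*(C)\le\frac32t_i<3f(\pi(C))\le\rho f(\pi(C))$.

**Case 2: $s_i>t_i/2$.** By Lemma 5, we have $i=1$, so $P_i=\{e_0\}$. Hence $e_0\notin X_1$. Moreover, $R$ is empty, because it is lighter than the lightest element. Thus phase 1 adds all of $X_1$, and $e$ is the last element it adds.

Since $f(X_1)>\rho\ge M$, the set $X_1$ contains a second element. That element lies in $\pi(C)$ and has singleton value at least $f(\{e\})$. So $f(\{e\})\le f(\pi(C))$, and the first two inequalities of (5) give $\rho<2f(\pi(C))$. By (4) and (1),

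$$f^*(C)\le\rho+M\le\rho^2/2<\rho f(\pi(C)). \qquad\square$$

**Remark 6.** For Theorem 1 alone, it suffices to take $\rho=\max\{1+\sqrt{4M+1},2M\}$. Then $s_1=M\le t_1/2$, so Case 2 never occurs and the order within each phase can be arbitrary.

**Remark 7.** The inequality $f(\{e\})\ge1$ was needed only for $e=e_0$. For unit weights and $f\not\equiv0$, we may choose $e_0$ to be a most valuable element and rescale $f$ so that $f(\{e_0\})=1$. The proof then applies with $M=1$. Under a cardinality constraint, (MO) and (SA) alone therefore give the ratio $1+\sqrt5\approx3.236$, which improves on the ratio $2+\sqrt2\approx3.414$ of [7].

## 3 Lower bound

We begin with the two-element instance of [4].

**Proposition 8.** *For every $M\ge1$, we have $\rho^*(M)\ge M$.*

*Proof.* Let $f$ be additive on two elements, one of weight $1$ and value $1$, and one of weight $2$ and value $M$. A solution with finite ratio at capacity $1$ starts with the lighter element. At capacity $2$ it then has value $1$, while the optimum is $M$. $\square$

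The second instance of [4] has a parameter $n\in\mathbb N$. Its ground set is the disjoint union of classes $E_1,\dots,E_n$ with $|E_k|=k$. With $b:=(n+2)!$, set

$$f(S):=\max_{1\le k\le n}|S\cap E_k|,\qquad w(e):=b+k!\quad\text{for } e\in E_k.$$

This objective is a maximum of nonnegative additive functions, and all singletons have value $1$. It therefore satisfies (MO), (FS), and (MB) for every $M\ge1$.

Write $L_k:=E_1\cup\dots\cup E_k$. Given an ordering $\pi$, let $Q_k$ be the set of its first $k$ elements, and let $v_k:=f(Q_k)$. In particular, $v_0=0$.

**Lemma 9.** *If $\pi$ is $\rho$-competitive, then*

*(i) $k\le\rho v_k$ for all $k\in\{0,\dots,n\}$, and*

*(ii) $Q_k\subseteq L_k$ for all $k\in\{1,\dots,n\}$ with $k>\rho v_{k-1}$.*

*Proof.* The case $k=0$ is trivial. For $k\ge1$, consider the capacity $C:=w(E_k)=kb+k\cdot k!$. We have $k\le f^*(C)\le\rho f(\pi(C))$.

Any $k+1$ elements weigh at least $kb+(k+1)!>C$. Hence $\pi(C)\subseteq Q_k$, which gives (i). If $Q_k\not\subseteq L_k$, then $Q_k$ also weighs at least $kb+(k+1)!$. In that case $\pi(C)\subseteq Q_{k-1}$, so $k\le\rho v_{k-1}$. This gives (ii). $\square$

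**Theorem 10.** *Let $1\le\rho<\varphi+1$, let $K:=(\varphi+1)/(\varphi+1-\rho)$, and let $n\ge\rho K$. Then the instance above has no $\rho$-competitive solution.*

*Proof.* Suppose that $\pi$ is $\rho$-competitive. Call an index $k\in\{1,\dots,n\}$ *critical* if

$$k>(\varphi+1)\,v_{k-1}.$$

The index $1$ is critical. Let $k$ be the largest critical index. We will find a larger one.

By Lemma 9(i), we have $k-1\le\rho v_{k-1}<\rho k/(\varphi+1)$, which rearranges to $k<K$. Applying Lemma 9(i) to $n$ then gives

$$v_n\ge n/\rho>k=f(L_k).$$

Hence there is a smallest index $\ell\le n$ with $v_\ell>f(Q_\ell\cap L_k)$. By Lemma 9(ii), we have $Q_k\subseteq L_k$, so $\ell>k$. By the minimality of $\ell$,

$$a:=v_{\ell-1}=f(Q_{\ell-1}\cap L_k)\le k.$$

We count the elements of $Q_\ell$ outside and inside $L_k$.

- Since $v_\ell>f(Q_\ell\cap L_k)\ge a$, the value $v_\ell$ is attained by a class $E_j$ with $j>k$. So $Q_\ell$ has at least $a+1$ elements outside $L_k$.
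- The set $Q_{\ell-1}\cap L_k$ has value $a$ and contains $Q_{k-1}$, which has value $v_{k-1}$. Adding an element raises $f$ by at most $1$. So $Q_\ell$ has at least $(k-1)+(a-v_{k-1})$ elements inside $L_k$.

We add the two counts and use that $k$ is critical, that $1-1/(\varphi+1)=\varphi-1$, and that $k\ge a$:

$$\ell\ \ge\ 2a+k-v_{k-1}\ >\ 2a+(\varphi-1)k\ \ge\ (\varphi+1)a\ =\ (\varphi+1)v_{\ell-1}.$$

Thus $\ell$ is critical, contradicting the choice of $k$. $\square$

Proposition 8 and Theorem 10 give $\rho^*(M)\ge\max\{\varphi+1,M\}$. Together with Theorem 2, this proves Theorem 1.

## 4 Application to flows

Theorem 2 also improves the guarantee of [4] for potential-based flows. Here $E$ is a set of parallel edges with construction costs $w(e)$, resistances $\beta(e)>0$, and capacities $u(e)\in[1,M]$. The physical law is described by an increasing bijection $\psi\colon\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. At potential difference $p\ge0$, edge $e$ carries the flow $x_e(p):=\psi^{-1}(p/\beta(e))$ if this is at most $u(e)$. Otherwise it is switched off, and $x_e(p):=0$. The objective is

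$$f(S):=\max_{p\ge0}\sum_{e\in S}x_e(p).$$

This is a maximum of nonnegative additive functions with $f(\{e\})=u(e)$, so Theorem 2 applies.

**Corollary 11.** *Incremental potential-based flow on parallel edges with capacities in $[1,M]$ has a $\max\{1+\sqrt{4M+1},M\}$-competitive solution.*

## References

[1] A. Bernstein, Y. Disser, M. Groß, and S. Himburg. General bounds for incremental maximization. *Math. Program.*, 191:953–979, 2022.

[2] M. Bienkowski, J. Blikstad, J. Byrka, M. Costa, Y. Disser, and A. Lutz. Incremental submodular maximization: Better than greedy. arXiv:2606.28558, 2026.

[3] M. Chrobak and C. Kenyon-Mathieu. SIGACT News online algorithms column 10: Competitiveness via doubling. *SIGACT News*, 37(4), 2006.

[4] Y. Disser, M. Klimm, A. Lutz, and D. Weckbecker. Fractionally subadditive maximization under an incremental knapsack constraint with applications to incremental flows. *SIAM J. Discrete Math.*, 38, 2024. arXiv:2106.14454.

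[5] Y. Disser, M. Klimm, K. Schewior, and D. Weckbecker. Incremental maximization via continuization. In *Proceedings of ICALP*, 2023. arXiv:2305.01310.

[6] Y. Disser, M. Klimm, and D. Weckbecker. Fractionally subadditive maximization under an incremental knapsack constraint. In *Proceedings of WAOA*, 2021. arXiv:2106.14454v1.

[7] Y. Disser and D. Weckbecker. Incremental maximization for a broad class of objectives. In *Proceedings of ESA*, LIPIcs 351, pages 92:1–92:13, 2025.
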